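# The inertial threshold of a self-adaptive projection and contraction method for least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jolaoso, Sunthrayuth, Cholamjiak and Cho proved convergence of a self-adaptive projection and contraction method for a range of inertial parameters below $1/3$, and applied it to image deblurring with inertia $0.99$. We ask whether the method converges on solvable, unconstrained linear least squares problems for every inertia below $1$, as Nesterov's method does. It does not. Let $\gamma\in(0,2)$ be the relaxation parameter and $\mu\in(0,1)$ the parameter of the stepsize rule. For $\mu\le\gamma/(16+\gamma)$, the threshold for strong convergence lies between $1-40\mu^4$ and $1-\varepsilon_0\mu^4$, where $\varepsilon_0>0$ is an absolute constant. For all $\gamma$ and $\mu$, inertia close enough to $1$ causes geometric divergence on a $3\times3$ positive definite system, and the stepsize rule never reacts. The cause is the contraction step length of the method. With He's original step length and $\mu\le\gamma/16$, strong convergence holds for every initial stepsize and all inertial parameters bounded away from $1$. With a small initial stepsize and tuned inertia, both methods attain the accelerated linear rate when the operator has closed range.

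**Keywords:** Hilbert space; Projection and contraction method; Inertial method; Least squares problem; Parametric resonance

**2010 Mathematics Subject Classification:** 47J25, 65F10, 65K15, 90C25.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The *variational inequality problem* (VIP) for $A:H\to H$ asks for $z\in C$ with $\langle Az,y-z\rangle\ge0$ for all $y\in C$.

The *projection and contraction method* of He [8] and Sun [16] solves the monotone VIP with one projection per iteration. Dong et al. [4] added inertia to it. Jolaoso et al. [9] studied the following version, which combines the stepsize rule of Yang and Liu [18] with a step length of the type used in [6].

**Algorithm 1.** [9]

**Step 0:** Choose $\lambda_1>0$, $\mu\in(0,1)$, $\gamma\in(0,2)$, $\{\theta_n\}\subset[0,1)$ and $x_0,x_1\in H$.

**Step 1:** Put $u_n=x_n+\theta_n(x_n-x_{n-1})$ and $y_n=P_C(u_n-\lambda_nAu_n)$. Stop if $u_n=y_n$ or $Ay_n=0$.

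**Step 2:** Put $r_n=u_n-y_n$, $d_n=r_n-\lambda_n(Au_n-Ay_n)$ and
$$x_{n+1}=u_n-\gamma\eta_nd_n,\qquad \eta_n=(1-\mu)\frac{\|r_n\|^2}{\|d_n\|^2},\tag{1.1}$$
$$\lambda_{n+1}=\min\Big\{\frac{\mu\|r_n\|}{\|Au_n-Ay_n\|},\lambda_n\Big\}.\tag{1.2}$$

**Algorithm H.** This is Algorithm 1 with He's step length $\eta_n=\langle r_n,d_n\rangle/\|d_n\|^2$.

When $\lambda_{n+1}=\lambda_n$, the step length in (1.1) is a lower bound for He's, so it appears to be the more cautious choice.

Theorem 3.8 of [9] gives weak convergence for pseudomonotone mappings under a condition on $\theta=\sup_n\theta_n$ which implies
$$\gamma(1-\theta+2\theta^2)<2(1-\theta)^2.$$
For $\gamma\ge1$, this forces $\theta<1/3$, the bound of Alvarez and Attouch [1]. Related analyses [3, 12] likewise allow $\theta$ near $1$ only when the relaxation parameter is near $0$. Yet the deblurring experiment of [9] uses $\gamma=1$ and $\theta_n=0.99$ for the least squares operator
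$$Ax=B^*(Bx-b).\tag{1.3}$$

On such problems, Nesterov's method [14] with a standard stepsize converges for every constant inertia in $[0,1)$. Li and Wang [11] prove this even for strongly convex composite problems. This suggests the following question.

*Does Algorithm 1 converge on linear least squares problems for every inertia below $1$? If not, how much inertia does it tolerate?*

The iteration is nonlinear even for (1.3), because $\eta_n$ depends on $u_n$. We treat solvable problems with $C=H$ and prove the following.

1. If $\mu\le\gamma/(16+\gamma)$, then Algorithm 1 converges strongly whenever $\theta\le1-40\mu^4$. It converges for every $\theta<1$ if, in addition, $\gamma(1-\mu)(1-\lambda_1\|B\|^2)\ge400\mu^4$ (Theorem 3.4).
2. The exponent $4$ is optimal in both conditions. For every $\gamma$ and $\mu$, Algorithm 1 can diverge in $\mathbb R^3$ with $\theta<1$ and $\lambda_1\|B\|^2<1$ (Theorem 3.6).
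3. If $\mu\le\gamma/16$, then Algorithm H converges strongly for every $\theta<1$ and every $\lambda_1$ (Theorem 3.5). In this range, the more cautious step length is the one that fails.
4. If $B$ has closed range, $\lambda_1\|B\|^2$ is a small constant and the inertia is tuned, then the iteration count of both methods grows like the square root of the condition number of $B^*B$ (Theorem 3.8).

The exponent has a simple heuristic explanation. The direction $d_n$ acts on an eigenvalue $q$ of $\lambda_nB^*B$ through $q(1-q)$, so the modes $q$ and $1-q$ oscillate in step. The rule (1.2) overlooks a share $\mu^2$ of $\|r_n\|^2$ located near $q=1$, but this share modulates (1.1) by a relative amount $\mu^2$. An oscillation of frequency $\omega$ can then gain energy at a rate of order $\mu^2\omega$, while it loses energy at the rate $\omega^2+1-\theta$. The gain can exceed the loss when $1-\theta\lesssim\mu^4$.

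The closest results known to us concern other methods. Accelerated methods with arbitrary relative gradient errors are analysed in [5, 17]. Here the relative perturbation has size $\mu$, and using only this fact in our argument would require $1-\theta\gtrsim\mu^2$. The heavy-ball counterexamples in [7, 10] use nonquadratic objectives. Parametric resonance of momentum methods under an external excitation is studied in [2]. In our example, the objective is quadratic and the algorithm produces the excitation itself. We analyse it by the classical method of averaging [15].

Sect. 2 contains three elementary lemmas. The main results are proved in Sect. 3 and applied to image restoration in Sect. 4.

## 2 Preliminaries

We use the spectral theorem in the following form: a bounded, self-adjoint, positive semidefinite operator on $H$ is unitarily equivalent to multiplication by a bounded function $q\ge0$ on a real space $L^2(m)$.

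**Lemma 2.1.** *Let $0\le\kappa\le\frac12$, $|t|\le\frac14$, $0<\nu\le1$ and $0\le\vartheta\le1-\nu$. For $x,v\in\mathbb R$, put*
$$u=x+\vartheta v,\quad g=\frac{\kappa u}{1-t},\quad x^+=u-g,\quad v^+=\vartheta v-g.$$
*Let $E(x,v)=\kappa x^2+(1-\kappa)v^2$ and $\Delta=E(x^+,v^+)-E(x,v)$. Then $E(x,v)\ge\frac12\kappa u^2$ and*
$$(\kappa+\nu)\Delta\le-\Big(\frac{\kappa+\nu}2-t^2\Big)g^2,\tag{2.1}$$
$$\kappa\Delta\le-\Big(\frac\kappa2-t^2\Big)g^2-\frac{\kappa\nu}2v^2.\tag{2.2}$$

*Proof.* The Cauchy–Schwarz inequality gives $\kappa(1-\kappa)(|x|+|v|)^2\le E(x,v)$, which proves the first claim. Put $w=\vartheta v$. Expanding and using $\kappa u=(1-t)g$, we obtain
$$\Delta=-(1-\kappa)(v^2-w^2)-\kappa w^2+2(\kappa-t)gw-(1-2t)g^2.$$
Since $(1-\nu)^2(1+2\nu)\le1$, the first term is at most $-\nu w^2$. Maximizing over $w$ gives
$$(\kappa+\nu)\Delta\le-\big[\kappa(1-\kappa)+\nu(1-2t)-t^2\big]g^2,$$
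and (2.1) follows. For (2.2), bound the first term by $-\nu v^2/2$ instead, and maximize the remaining terms over $w$. □

**Lemma 2.2.** *Let $0<\nu\le1$, $0\le\vartheta\le1-\nu$ and $0\le k\le\nu^3/2$. Put $u=x+\vartheta v$, $x^+=(1-k)u$, $v^+=x^+-x$ and $M(x,v)=\max\{|x|,|x+v/\nu|\}$. Then $|u|\le M(x,v)$ and $M(x^+,v^+)\le M(x,v)$.*

*Proof.* Put $z=x+v/\nu$. Then $u=(1-\vartheta\nu)x+\vartheta\nu z$, which bounds $u$ and $x^+$. Moreover,
$$x^++\frac{v^+}\nu=\frac{(1+\nu)(1-\vartheta\nu)(1-k)-1}{\nu}\,x+(1+\nu)(1-k)\vartheta z.$$
Both coefficients are nonnegative, because $(1+\nu)(1-\vartheta\nu)\ge1+\nu^3$. Their sum is $1-k(1+1/\nu)\le1$. □

Define $G:\mathbb C\to\mathbb C$ by $G(0)=0$ and $G(w)=w^2/\bar w+\bar w/2$. This mapping is Lipschitz continuous, since it is positively homogeneous of degree one and smooth away from $0$.

**Lemma 2.3.** *Let $\alpha\ne0$, $\zeta=\beta/\bar\alpha$ and $|\zeta|\le1$. The Fourier coefficients of $G(\alpha e^{i\phi}+\beta e^{-i\phi})$ at $e^{i\phi}$ and $e^{-i\phi}$ are, respectively,*
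$$\alpha\big(2\zeta-\zeta|\zeta|^2+\tfrac12\bar\zeta\big)\quad\text{and}\quad\bar\alpha\big(\zeta^2+\tfrac12\big).$$

*Proof.* Let $w=\alpha e^{i\phi}+\beta e^{-i\phi}$. If $|\zeta|<1$, then
$$\frac{w^2}{\bar w}=\frac1{\bar\alpha}\big(\beta^2e^{-i\phi}+2\alpha\beta e^{i\phi}+\alpha^2e^{3i\phi}\big)\sum_{j\ge0}\Big(-\frac{\bar\beta}{\bar\alpha}\Big)^je^{2ij\phi},$$
and the coefficients can be read off. The case $|\zeta|=1$ follows by continuity. □

## 3 Main results

Put $c=\gamma(1-\mu)$ for Algorithm 1 and $c=\gamma$ for Algorithm H. In both cases, put
$$\ell=\lambda_1\|B\|^2,\qquad\rho=\min\{\mu,\ell\}.$$
The convergence theorems use the following conditions.

**Condition 1:** $C=H$, and $A$ is given by (1.3) with a bounded linear operator $B\ne0$ from $H$ into a Hilbert space. The mapping $A$ has a zero $p$.

**Condition 2:** $0\le\theta_n\le\theta<1$ for all $n$. We write $\nu=1-\theta$.

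**Condition 3:** $\rho\le c/16$. In particular, $\rho<1/8$.

### 3.1 The strong convergence

After a translation, we may assume that $p=0$, so that $A=B^*B$. Then $r_n=\lambda_nAu_n$ and $d_n=\lambda_nAy_n$. An algorithm that stops has found a solution, so we assume that it does not stop. Then $r_n$, $d_n$ and $Ar_n$ are nonzero, and all the iterates are well defined.

By (1.2), $\lambda_n$ decreases to a limit $\lambda\ge\min\{\lambda_1,\mu/\|A\|\}$. Represent $Q=\lambda A$ as multiplication by $q$ on $L^2(m)$, and put
$$\Lambda_n=\lambda_n/\lambda,\qquad s_n=\gamma\eta_n,\qquad v_n=x_n-x_{n-1},\qquad\kappa=cq(1-q).$$
Both algorithms satisfy, pointwise,
$$x_{n+1}=(1-k_n)u_n,\qquad k_n=s_n\Lambda_nq(1-\Lambda_nq).\tag{3.1}$$
Let $\pi_n$ be the probability measure $q^2u_n^2\,dm/\|Qu_n\|^2$. Define
$$\tau_n=\int q(2-q)\,d\pi_n\ \text{ for Algorithm 1},\qquad\tau_n=\frac{\int q(1-q)\,d\pi_n}{\int(1-q)\,d\pi_n}\ \text{ for Algorithm H}.$$

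**Lemma 3.1.** *Under Conditions 1–3, we have*
$$\int q^2d\pi_n\le\rho^2,\qquad|\tau_n|\le2\rho<\tfrac14,\qquad c/s_n=1-\tau_n+o(1).$$
*In particular, $\frac45c\le s_n\le\frac43c$ for all large $n$.*

*Proof.* We have $\lambda\le\lambda_{n+1}\le\mu\|r_n\|/\|Ar_n\|$ and $\|Q\|\le\ell$. Since $r_n=\Lambda_nQu_n$, this gives the first bound, and hence $\int q\,d\pi_n\le\rho$. The bound on $\tau_n$ follows.

Finally, $d_n=(I-\Lambda_nQ)r_n$. Thus $1-c/s_n$ is given by the formula for $\tau_n$ with $\Lambda_nq$ in place of $q$, and $\Lambda_nq\to q$ uniformly. □

**Lemma 3.2.** *Assume Conditions 1–3. Let $W\ge0$ be a bounded measurable function that vanishes on $\{q>1-\varepsilon\}$ for some $\varepsilon>0$. Put*
$$\mathcal E_n=\int W\frac{\kappa+\nu}{(1-q)^2}E(x_n,v_n)\,dm,\qquad D_n=\int W\Big(\frac{\kappa+\nu}2-\tau_n^2\Big)d\pi_n.$$
*Then*
$$\mathcal E_{n+1}-\mathcal E_n\le-\frac{c^2\|Qu_n\|^2}{(1-\tau_n)^2}\big(D_n-o(1)\big).$$

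*Proof.* On $\{q\le1-\varepsilon\}$, we have $0\le\kappa\le\frac12$. For large $n$, we also have $k_n=\kappa/(1-t_n)$ there, where
$$1-t_n=\frac{c\,(1-q)}{s_n\Lambda_n(1-\Lambda_nq)}=1-\tau_n+o(1)$$
uniformly. Hence (2.1) applies pointwise with $g=c(1-q)qu_n/(1-t_n)$. Multiply it by $W/(1-q)^2$ and integrate. □

**Lemma 3.3.** *Under Conditions 1–3, if $Qu_n\to0$, then $\{x_n\}$ converges strongly to a zero of $A$.*

*Proof.* On $\{q=0\}$, we have $v_{n+1}=\theta_nv_n$, so this component of $u_n$ converges. On $\{q>\varepsilon\}$, the norm of $u_n$ is at most $\|Qu_n\|/\varepsilon$, which tends to $0$.

By Lemma 3.1, there are $n_0$ and $\varepsilon_1>0$ such that $0\le k_n\le\nu^3/2$ on $\{q\le\varepsilon_1\}$ for $n\ge n_0$. On this set, Lemma 2.2 gives $|u_n|\le M(x_{n_0},v_{n_0})\in L^2(m)$. Thus the norm of $u_n$ on $\{0<q\le\varepsilon\}$ tends to $0$ with $\varepsilon$, uniformly in $n\ge n_0$.

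Consequently, $u_n$ converges to a point of $\ker A$. Also, $x_{n+1}-u_n=-s_nd_n\to0$. □

**Theorem 3.4.** *Assume Conditions 1–3 for Algorithm 1, and suppose that*
$$\text{(a)}\ \ 1-\theta\ge40\rho^4\qquad\text{or}\qquad\text{(b)}\ \ c(1-\ell)\ge400\rho^4.$$
*Then Algorithm 1 stops at a solution or converges strongly to one.*

*Proof.* We omit the index $n$. Let $J=\{q>\frac23\}$, let $J^c$ be its complement, and put
$$P=\pi(J)\le\tfrac94\rho^2<0.04,\qquad\bar\kappa=\int_{J^c}\kappa\,d\pi,\qquad e=\int_{J^c}q^2d\pi.$$
Split $\tau=\tau'+\tau''$ into the integrals over $J^c$ and $J$. Then $\tau'=2\bar\kappa/c+e$. We have $\bar\kappa/c\le\rho$ and $e\le\rho^2$. Since $q\le2(1-q)$ on $J^c$, we also have $e\le2\bar\kappa/c$. Condition 3 now gives
$$\tau'^2\le(4\rho+6\rho^2)\frac{\bar\kappa}c\le0.3\,\bar\kappa,\qquad\tau^2\le\tfrac43\tau'^2+4\tau''^2\le0.4\,\bar\kappa+4\tau''^2.\tag{3.2}$$

*Case* (a). Take $W=1$ on $J^c$ and $W=0$ on $J$. Since $|q(2-q)|\le2q^2$ on $J$, we have $|\tau''|\le2\rho^2$. Therefore
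$$D\ge0.5\,\bar\kappa+0.48\,\nu-0.4\,\bar\kappa-16\rho^4\ge0.08\,\nu.$$

*Case* (b). Here $q\le\ell<1$. Hence $0\le\tau''\le P$ and $4\tau''^2\le9\rho^2P$. On $J$, we have $\kappa\ge\frac23c(1-\ell)\ge266\rho^4$. Take $W=1$ on $J^c$ and $W=24\rho^2/(\kappa+\nu)$ on $J$. Then $\int W\,d\pi\le1+\frac{54}{266}\le\frac54$, and so
$$D\ge0.5\,\bar\kappa+0.48\,\nu+12\rho^2P-\tfrac54\big(0.4\,\bar\kappa+9\rho^2P\big)\ge0.48\,\nu.$$

In both cases, Lemma 3.2 and $\mathcal E_n\ge0$ imply that $\sum_n\|Qu_n\|^2<\infty$. Lemma 3.3 gives the conclusion. □

Condition (b) holds automatically when $\ell\le c/16$. Thus, for any $\mu$, a small initial stepsize allows every $\theta<1$. For He's step length, neither (a) nor (b) is needed.

**Theorem 3.5.** *Assume Conditions 1–3 for Algorithm H. Then Algorithm H stops at a solution or converges strongly to one.*

*Proof.* Let $W$ be the indicator function of $\{q\le1-\nu/4\}$. Then $\int W\,d\pi_n\ge1-\frac{16}9\rho^2>0.9$. Put
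$$\bar\kappa_n=\int W\kappa\,d\pi_n,\qquad\chi_n=\int_{\{q\ge1\}}q(q-1)\,d\pi_n\le\rho^2.$$
The integral of $q(1-q)$ over $\{q<1\}$ is at most $\min\{\rho,\bar\kappa_n/c+\nu/4\}$, and $\int(1-q)\,d\pi_n\ge\frac78$. Therefore
$$\tau_n^2\le\tfrac43\Big(\frac{\rho\bar\kappa_n}c+\frac{\rho\nu}4+\rho^2\chi_n\Big)\le\frac{\bar\kappa_n}{12}+\frac\nu{24}+\tfrac43\rho^2\chi_n.$$
It follows that $D_n\ge0.4\nu-\frac43\rho^2\chi_n$. By Lemma 3.2, there is $n_0$ such that
$$\mathcal E_{n+1}-\mathcal E_n\le-\frac{c^2\nu}5\|Qu_n\|^2+3c^2\rho^2\chi_n\|Qu_n\|^2,\qquad n\ge n_0.\tag{3.3}$$
We may also assume that $s_n\ge\frac45c$ for $n\ge n_0$.

The last term comes from the modes $q\ge1$. These modes expand, but the stepsize rule limits their size. To use this, put
$$|z|_*^2=\int_{\{q\ge1\}}q^2z^2dm,\qquad\psi_n=|x_n|_*^2-|x_{n-1}|_*^2.$$
On $\{q\ge1\}$, we have $-k_n\ge s_nq(q-1)$. Thus (3.1) and the convexity of $|\cdot|_*^2$ give
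$$|x_{n+1}|_*^2\ge|u_n|_*^2+c\chi_n\|Qu_n\|^2,\qquad|u_n|_*^2\ge|x_n|_*^2+\theta_n\psi_n.$$
Hence $\psi_{n+1}\ge\theta_n\psi_n+c\chi_n\|Qu_n\|^2$. By induction, $\psi_n\ge-\theta^{n-n_0}|\psi_{n_0}|$. Summing, we obtain
$$c\sum_{n=n_0}^{N-1}\chi_n\|Qu_n\|^2\le|x_N|_*^2+O(1)\le|u_N|_*^2+O(1)\le\rho^2\|Qu_N\|^2+O(1),$$
where the terms $O(1)$ are bounded independently of $N$. Together with (3.3), this yields
$$\mathcal E_N+\frac{c^2\nu}5\sum_{n=n_0}^{N-1}\|Qu_n\|^2\le3c\rho^4\|Qu_N\|^2+O(1).$$
The first claim of Lemma 2.1 gives $\mathcal E_N\ge0.45c^2\|Qu_N\|^2\ge3c\rho^4\|Qu_N\|^2$. Thus $\sum_n\|Qu_n\|^2<\infty$, and Lemma 3.3 applies. □

### 3.2 The divergence

This subsection concerns Algorithm 1 only, and Condition 3 is not assumed.

**Theorem 3.6.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\gamma\in(0,2)$, $\mu\in(0,1)$ and $\lambda_1>0$, and put $a=\min\{\mu^2,c\}$. Then there are a positive definite diagonal matrix $B\in\mathbb R^{3\times3}$ and a nonempty open cone $U\subset\mathbb R^3$ such that:*

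(1) *$c(1-\lambda_1\|B\|^2)\ge\varepsilon_0a^2$.*

(2) *Let $A=B^*B$, $C=\mathbb R^3$ and $\{\theta_n\}\subset[1-\varepsilon_0a^2,1)$. For almost every $x_0=x_1\in U$, Algorithm 1 never stops, $\lambda_n=\lambda_1$ for all $n$, and $\liminf_n\|x_n\|^{1/n}>1$.*

*Proof.* Let $\delta>0$ be a sufficiently small absolute constant. All constants implied by $O(\cdot)$ in this proof are absolute and independent of $\delta$. Put $\varepsilon_0=\delta^4/8$ and $\epsilon=\delta a$. Choose an integer $N$ such that
$$\omega=2\pi/N\in[\delta\epsilon/2,\delta\epsilon],$$
and put $\Omega=2-2\cos\omega$.

*Step 1: The problem.* Define $0<q_1<q_2<\frac12$ by
$$cq_1(1-q_1)=\Omega\big(1-\tfrac58\epsilon\big),\qquad cq_2(1-q_2)=\Omega\big(1-\tfrac38\epsilon\big).$$
Since $\Omega/c\le\delta^3\epsilon$, these numbers exist and $q_2\le2\delta^3\epsilon$. Let
$$Q=\operatorname{diag}(q_1,q_2,1-q_1),\qquad B=(Q/\lambda_1)^{1/2}.$$
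Then $c(1-\lambda_1\|B\|^2)=cq_1\ge\omega^2/2\ge\varepsilon_0a^2$, which is (1).

Let $U$ consist of the points $x$ for which $Qx=(X,Y,Z)$ satisfies $X\neq0$ and
$$\Big|\frac{Z^2}{X^2}-\epsilon\Big|<\delta\epsilon,\qquad\Big|\operatorname{Re}\frac{X+iY}{X-iY}\Big|<\frac1{10},\qquad\operatorname{Im}\frac{X+iY}{X-iY}<0.$$
This is an open cone, and it contains $Q^{-1}(1,-1,\sqrt\epsilon)$.

Start from $x_0=x_1\in U$. Identify the first two coordinates of $Qx_n$ and $Qu_n$ with complex numbers $\xi_n$ and $w_n$. The first and third eigenvalues of $Q(I-Q)$ are equal. Therefore, as long as $\lambda_n=\lambda_1$,
$$r_n=Qu_n=\big(\operatorname{Re}w_n,\ \operatorname{Im}w_n,\ (Z/X)\operatorname{Re}w_n\big).$$
If $r_n\ne0$, then
$$\|Qr_n\|^2\le(q_2^2+2\epsilon)|w_n|^2<\mu^2\|r_n\|^2,\tag{3.4}$$
so $\lambda_{n+1}=\lambda_1$. By induction, the stepsize never changes.

*Step 2: The algorithm almost never stops.* It stops only if $u_n=0$. Consider the iteration with the stepsize frozen at $\lambda_1$, started from any $x_0=x_1=x\in\mathbb R^3$. Each $u_n$ is a rational function of $x$, provided that no earlier $u_j$ vanishes identically. It therefore suffices to find one $x$ for which all $u_n$ are nonzero.

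Take $x\neq0$ with second coordinate zero. Then the iterates are multiples of $x$, and $s_n=s(x)$ is constant. Hence $u_n=p_n(s(x))x$, where $p_n$ is a polynomial independent of $x$ with $p_n(0)=1$. The values $s(x)$ fill a nondegenerate interval, so some $x$ avoids the zeros of all the $p_n$. Thus the starting points that lead to a stop form a null set, which we exclude.

*Step 3: Averaging.* We have $\|d_n\|^2=|w_n|^2(1+O(\delta\epsilon))$, and hence
$$\frac{s_n}c=1+\epsilon\frac{(\operatorname{Re}w_n)^2}{|w_n|^2}+O(\delta\epsilon).$$
Note that $(\operatorname{Re}w)^2w/|w|^2=\frac14(w^2/\bar w+2w+\bar w)$. It follows that
$$\xi_{n+1}=w_n-\frac{s_n}c\,\Omega\Big(w_n-\frac\epsilon2w_n-\frac\epsilon8\bar w_n\Big)=w_n-\Omega\Big(w_n+\frac\epsilon4G(w_n)+O(\delta\epsilon|w_n|)\Big).$$

Define $\alpha_n,\beta_n\in\mathbb C$ by $\xi_j=\alpha_ne^{ij\omega}+\beta_ne^{-ij\omega}$ for $j=n-1,n$, and put $R_n=|\alpha_n|+|\beta_n|$. Then $|\xi_n|\le R_n$ and $|\xi_n-\xi_{n-1}|\le\omega R_n$. Since $\omega\le\delta\epsilon$ and $1-\theta_n\le\delta\epsilon\omega$, we obtain
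$$\xi_{n+1}=2\cos\omega\;\xi_n-\xi_{n-1}-\Omega f_n,\qquad f_n=\frac\epsilon4G(\xi_n)+O(\delta\epsilon R_n).$$
Equivalently,
$$\alpha_{n+1}-\alpha_n=i\tan\tfrac\omega2\;e^{-in\omega}f_n,\qquad\beta_{n+1}-\beta_n=-i\tan\tfrac\omega2\;e^{in\omega}f_n.\tag{3.5}$$

Consider a block of $N$ consecutive steps with initial values $\alpha\ne0$ and $\beta$, and suppose that $\zeta=\beta/\bar\alpha$ satisfies $|\zeta|\le1$. By (3.5), $\alpha_n$ and $\beta_n$ change by $O(\epsilon|\alpha|)$ within the block. Sum (3.5), freeze $\alpha_n$ and $\beta_n$ at their initial values, and replace the Riemann sums by integrals. Since $G$ is Lipschitz and $N\tan\frac\omega2=\pi+O(\omega)$, the total error is $O(\delta\epsilon|\alpha|)$. With $h=\pi\epsilon/4$, Lemma 2.3 gives the final values
$$\alpha'=\alpha\big[1+ih\big(2\zeta-\zeta|\zeta|^2+\tfrac12\bar\zeta\big)+O(\delta h)\big],\qquad\beta'=\bar\alpha\big[\zeta-ih\big(\zeta^2+\tfrac12\big)+O(\delta h)\big].$$
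Since $h=O(\delta)$, the new ratio $\zeta'=\beta'/\overline{\alpha'}$ is
$$\zeta'=\zeta-ih\big(\tfrac12\zeta^2+\tfrac12-2|\zeta|^2+|\zeta|^4\big)+O(\delta h).$$
Writing $\zeta=\zeta_1-i\zeta_2$, we obtain
$$\zeta_1'=(1-h\zeta_2)\zeta_1+O(\delta h),\tag{3.6}$$
$$\zeta_2'=\zeta_2+h\big(\tfrac12-\tfrac32\zeta_1^2-\tfrac52\zeta_2^2+|\zeta|^4\big)+O(\delta h),\tag{3.7}$$
$$|\zeta'|^2=|\zeta|^2+2h\zeta_2\big(\tfrac12-\tfrac52|\zeta|^2+|\zeta|^4\big)+O(\delta h),\tag{3.8}$$
$$|\alpha'|\ge|\alpha|\big[1+h\zeta_2\big(\tfrac32-|\zeta|^2\big)+O(\delta h)\big].\tag{3.9}$$

*Step 4: An invariant region.* Let
$$K=\big\{\zeta:\ |\zeta|\le1,\ |\zeta_1|\le\tfrac1{10},\ \zeta_2\ge\tfrac13\big\}.$$
For small $\delta$, $\zeta\in K$ implies $\zeta'\in K$:

- By (3.6), $|\zeta_1'|\le\frac1{10}(1-h/3)+O(\delta h)\le\frac1{10}$.
- If $\zeta_2\le0.4$, the bracket in (3.7) is at least $0.085$, so $\zeta_2'\ge\zeta_2$. Otherwise, $\zeta_2'\ge0.4-O(h)\ge\frac13$.
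- If $|\zeta|^2\ge\frac12$, the bracket in (3.8) is at most $-\frac12$, so $|\zeta'|^2\le|\zeta|^2-h/4$. Otherwise, $|\zeta'|^2\le\frac12+O(h)\le0.6$.

Since $\xi_0=\xi_1$, we have $\alpha_1=\xi_1/(1+e^{i\omega})$ and $\beta_1=e^{i\omega}\alpha_1$. The initial ratio is therefore $\xi_1/\bar\xi_1$, which lies in $K$ by the choice of $U$. Hence every block starts in $K$, and (3.9) gives $|\alpha'|\ge(1+h/7)|\alpha|$ for every block.

By the third item, all but finitely many blocks start with $|\zeta|^2\le0.6$. Throughout such a block,
$$\|x_n\|\ge|\xi_n|\ge|\alpha_n|-|\beta_n|\ge|\alpha|/5.$$
Thus $\liminf_n\|x_n\|^{1/n}\ge(1+h/7)^{1/N}>1$. □

Let $\theta^*(\gamma,\mu)$ be the supremum of all $\theta\in[0,1)$ for which Algorithm 1 stops or converges strongly on every problem satisfying Condition 1, for all $\lambda_1$, $x_0$, $x_1$ and $\{\theta_n\}\subset[0,\theta]$.

**Corollary 3.7.** *If $\gamma\in(0,2)$ and $0<\mu\le\gamma/(16+\gamma)$, then*
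$$1-40\mu^4\le\theta^*(\gamma,\mu)\le1-\varepsilon_0\mu^4.$$
*Moreover, Theorem 3.4 becomes false if either of the constants $40$ and $400$ is replaced by $\varepsilon_0$.*

*Proof.* The hypothesis is equivalent to $\mu\le c/16$, so Condition 3 holds and $a=\mu^2$. Apply Theorem 3.4(a), and Theorem 3.6 with $\theta_n=1-\varepsilon_0\mu^4$. □

### 3.3 The rate of convergence

**Theorem 3.8.** *Consider either algorithm under Condition 1, with $\ell\le\min\{\mu,c/16\}$. Suppose that the nonzero spectrum of $B^*B$ is bounded below by $\sigma_0>0$. Let $x_0=x_1$ and $\theta_n=1-\nu$, where $0<\nu\le\sqrt{c\lambda_1\sigma_0/2}$. Then every iterate satisfies*
$$\|Ax_n\|^2\le\frac87\Big(1-\frac\nu{36}\Big)^{n-1}\|Ax_1\|^2.$$

*Proof.* Since $\ell\le\mu$, the stepsize is constant. Hence $k_n=\kappa/(1-\tau_n)$ exactly, with $0\le\tau_n\le\frac14$. Also, $q\le\frac18$, and $\kappa\ge\nu^2$ wherever $q\ne0$. We have $\tau_n^2\le0.3\int\kappa\,d\pi_n$. For Algorithm 1, this is (3.2). For Algorithm H, it follows from $\tau_n\le\frac8{7c}\int\kappa\,d\pi_n\le\frac87\rho$.

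Put $d\tilde m=\kappa(1-q)^{-2}dm$, $g_n=k_nu_n$ and $\mathcal F_n=\int E(x_n,v_n)\,d\tilde m$. Multiplying (2.2) by $(1-q)^{-2}$ and integrating, we obtain
$$\mathcal F_{n+1}-\mathcal F_n\le-\int\Big(\frac15g_n^2+\frac\nu2v_n^2\Big)d\tilde m.$$
With $w=(1-\nu)v_n$, we have, wherever $q\neq0$,
$$x_{n+1}v_{n+1}-x_nv_n=-\nu x_nv_n+w^2-g_nu_n-g_nw+g_n^2\le-\tfrac14\kappa x_n^2+3v_n^2+\tfrac32g_n^2.$$
Here we used $g_nu_n\ge\frac12\kappa x_n^2-\kappa w^2$, $\nu|x_nv_n|\le\frac14\kappa x_n^2+v_n^2$ and $2|g_nw|\le g_n^2+w^2$.

Let $\mathcal V_n=\mathcal F_n+\frac\nu8\int x_nv_n\,d\tilde m$. Then $\frac78\mathcal F_n\le\mathcal V_n\le\frac98\mathcal F_n$, and
$$\mathcal V_{n+1}-\mathcal V_n\le-\frac\nu{32}\mathcal F_n\le-\frac\nu{36}\mathcal V_n.$$
Finally, $\mathcal F_n\ge c^2\|Qx_n\|^2$ and $\mathcal V_1=c^2\|Qx_1\|^2$. □

For fixed $\gamma$, $\mu$ and $\ell$, the largest admissible $\nu$ reduces the residual by a factor $\varepsilon$ in $O\big(\sqrt{\|B\|^2/\sigma_0}\,\log(1/\varepsilon)\big)$ iterations. This is the optimal dimension-free order for first-order methods [13].

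## 4 Applications to the image restoration problem

The matrix in Theorem 3.6 has two eigenvalues in the exact relation $q\leftrightarrow1-q$. For a continuous blur model, such spectral pairs occur automatically.

**Corollary 4.1.** *Let $B$ be the convolution on $L^2(\mathbb R^2)$ with a nonzero integrable kernel, and let $b=Bp$ and $C=L^2(\mathbb R^2)$. Suppose that $\lambda_1\|B\|^2\ge1$ and $\{\theta_n\}\subset[1-\varepsilon_0a^2,1)$, with $a$ as in Theorem 3.6. For every $M>0$, there are $x_0=x_1\neq p$ and $n$ such that Algorithm 1 satisfies*
$$\lambda_1=\dots=\lambda_n\qquad\text{and}\qquad\|x_n-p\|\ge M\|x_1-p\|.$$

*Proof.* The operator $\lambda_1B^*B$ is a Fourier multiplier whose symbol is continuous and vanishes at infinity. Its spectrum therefore contains $[0,1]$.

Take a divergent starting point $(z_1,z_2,z_3)$ from Theorem 3.6. Take unit vectors $e_1,e_2,e_3$ in the spectral subspaces of disjoint intervals around $q_1$, $q_2$ and $1-q_1$, and put $x_1=p+\sum_iz_ie_i$. As the intervals shrink, the moments $\langle(\lambda_1B^*B)^j(x_1-p),x_1-p\rangle$ tend to those of the three-dimensional example.

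By induction on $n$, the numbers $\|r_n\|$, $\|d_n\|$, $\|B^*Br_n\|$ and $\|x_n-p\|$ tend to their counterparts in that example. Since (3.4) is strict, the stepsize remains unchanged during any fixed number of iterations once the intervals are short enough. It remains to choose $n$ large. □

**Remark 4.2.** (1) The deblurring experiment of [9] takes $\gamma=1$, $\lambda_1=0.5$, $\theta_n=0.99$ and $\mu=0.8$. For the unconstrained operator (1.3), Theorem 3.4(a) guarantees strong convergence with the same $\gamma$, $\lambda_1$ and $\theta_n$, for every solvable problem, once $\mu\le1/17$. At $\mu=1/17$, it allows $\theta_n\le0.9995$. Our theorems do not decide the original choice $\mu=0.8$.

(2) The constants have not been optimized, and Corollary 3.7 determines only the order of $1-\theta^*$. We make no claim for $C\ne H$ or for an objective with an $\ell_1$ term.
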